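\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{externaltheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\CS}{\mathcal{CS}_+}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\loss}{loss}

\title{The Asymptotically Optimal Determinantal Approximation\\ of Sparse Block-Exchangeable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
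A determinantal point process (DPP) is a useful model for a random subset to the extent that it improves on independent sampling. We compute the limit of this improvement in forward Kullback--Leibler divergence, optimized over all real symmetric kernels, for strictly positive targets that are exchangeable within each of $r$ blocks. We assume that $r$ is fixed, the expected block counts are of order $k\to\infty$, the blocks are much larger than $k^2$, and the normalized counts converge in distribution, second moment and relative entropy. The limit is the maximum of an explicit strictly concave function of an $r\times r$ matrix. It depends on the target only through the limiting proportions and the limiting covariance $\Sigma$ of the counts. In this regime, a DPP recovers at most one third of the total correlation, and the fraction is sharp. The improvement vanishes exactly when $\Sigma-I$ lies in the dual of the completely positive semidefinite cone. When $r$ is part of the input, it is undecidable whether the limiting improvement is zero or at least one.
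\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) describe repulsion among items through the principal minors of a kernel. They originate in the study of fermions \cite{macchi} and are now standard in machine learning \cite{kt} and spatial statistics \cite{lmr}. The distribution that generates the data is rarely determinantal, so a fitted DPP is at best a projection of that distribution onto the model.

Let $p^*$ be a strictly positive distribution on the subsets of $[N]$, and let $\nu$ be the product of its one-item marginals. Anzai and Hino \cite{ah} study the improvement
\[
\Delta(p^*)=\KL(p^*\|\nu)-\inf_{p\in\DPP}\KL(p^*\|p).
\]
They show that the marginals can always be matched, that $\Delta(p^*)=0$ under weak positive association, and that a matching of negatively correlated pairs gives a lower bound on $\Delta(p^*)$. They leave open the determination of the maximal improvement and of the globally optimal interaction structure. We solve this problem asymptotically for sparse targets that treat items of the same category symmetrically.

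For a correctly specified model, the expected log-likelihood is analyzed in \cite{brunel}. For arbitrary data, maximizing the likelihood is NP-hard \cite{gjwx}. The largest repulsion that a stationary DPP can produce is identified in \cite{bl}, and the separation between the cardinality of a DPP and its law given the cardinality is studied in \cite{hy}. These works do not evaluate $\Delta(p^*)$ for misspecified repulsive targets.

Section~\ref{sec:reduction} contains the main result. Suppose that $p^*$ is exchangeable within each of $r$ blocks, and that the block counts satisfy the sparsity and convergence assumptions (A1)--(A3) below, with limiting proportions $\ell$ and limiting normalized covariance $\Sigma$. Then
\[
\Delta(p^*)\longrightarrow\max_{R\in\cR_\ell}\Bigl\{\tr R+\tfrac12\log\det(I-R)-\tfrac12\tr\bigl[\Sigma R(I-R)^{-1}\bigr]\Bigr\},
\]
where $\cR_\ell$ is a convex set of Gram matrices of positive semidefinite matrices. The upper bound holds for all real symmetric kernels, with no condition on their rank, spectrum or block structure. Kernels that are diagonal plus rank $O(k)$, where $k$ is the order of the subset size, come arbitrarily close to it.

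Section~\ref{sec:independent} deduces a necessary and sufficient condition for the independent approximation to be asymptotically optimal. The condition involves the completely positive semidefinite cone of Laurent and Piovesan \cite{lp}. Using $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}, we show that no algorithm decides it or approximates the limiting improvement. Section~\ref{sec:repulsive} shows that the limiting improvement is at most one third of the total correlation, and Section~\ref{sec:example} illustrates the closed form for a single block.

Several of our tools are borrowed. We follow a resolvent while points are added in continuous time, in the spirit of stochastic localization \cite{eldan} and of random characteristics \cite{sw}. The fourth-moment estimate is a weighted real form of the Welch bound \cite{welch}. For independent random features, the constant-order term in the log-determinant is of the kind computed by Bai and Silverstein \cite{bs}. The main work here is to show that no other kernel, however irregular, does better.

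\section{Preliminaries}

\subsection{Determinantal point processes and the independent baseline}

Throughout, a \emph{kernel} is a real symmetric $N\times N$ matrix with $O\preceq K\preceq I$. Its DPP $p_K$ is defined by $\Pr(S\subset Y)=\det K_S$. Writing $I_S$ for the coordinate projection onto $S$, one has \cite{kt}
\begin{equation}\label{eq:pmf}
p_K(Y)=|\det(K-I_{Y^c})|.
\end{equation}
For a strictly positive $p$ with marginals $\mu_x=\Pr_p(x\in Y)$ and product approximation $\nu$, set
\[
\Delta(p;K)=\KL(p\|\nu)-\KL(p\|p_K)=\E_p\log\frac{p_K(Y)}{\nu(Y)},\qquad \Delta(p)=\sup_K\Delta(p;K).
\]
We call $K$ \emph{matched} if $K_{xx}=\mu_x$ for every $x$.

\begin{externaltheorem}[{\cite[Theorem 1 and its proof]{ah}}]
For strictly positive $p$, the supremum defining $\Delta(p)$ may be restricted to matched kernels.
\end{externaltheorem}

\subsection{Block-exchangeable targets}

Fix $r\ge1$. We consider a sequence of strictly positive targets $p^*$ indexed by $k\to\infty$, and we suppress the index. The ground set is partitioned into blocks $B_1,\dots,B_r$, and $p^*$ is invariant under permutations within each block. Let
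\[
n_a=|Y\cap B_a|,\qquad \lambda_a=\E_{p^*}n_a,\qquad \xi_a=\frac{n_a-\lambda_a}{\sqrt{\lambda_a}},
\]
and let $\gamma$ be the standard Gaussian law on $\mathbb R^r$. We assume the following.
\begin{itemize}
\item[(A1)] $\lambda_a/k\to\ell_a\in(0,\infty)$ and $k^2/|B_a|\to0$ for each $a$.
\item[(A2)] Under $p^*$, $\xi$ converges in distribution to some $\zeta$, and $\E|\xi|^2\to\E|\zeta|^2<\infty$. We write $\Sigma=\E\zeta\zeta^\top$.
\item[(A3)] $\KL(p^*\|\nu)\to\KL(\zeta\|\gamma)<\infty$.
\end{itemize}
The limit $\zeta$ need not be Gaussian. By (A1), $\bar\mu=\max_x\mu_x$ satisfies $k\bar\mu\to0$. By (A2), $|\xi|^2$ is uniformly integrable. Assumption (A3) says that all dependence is visible on the scale $\sqrt k$. In particular, it excludes targets with exactly fixed counts.

\begin{example}\label{ex:model}
Let $f$ be a continuous probability density on $\mathbb R^r$ with mean zero and $e^{-C(1+|z|^2)}\le f(z)\le Ce^{-|z|^2/C}$. Take $|B_a|=k^3$. Draw counts $0\le n_a\le k^3$ with probability proportional to $f(z)$, where $z_a=(n_a-k\ell_a)/\sqrt{k\ell_a}$, and then draw $n_a$ distinct items uniformly from each $B_a$.

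Convergence of Riemann sums gives (A1) and (A2) with $\zeta\sim f$. By Stirling's formula, $\log(p^*/\nu)$ is $O(1+|z|^2)$ and converges, locally uniformly in $z$, to the log-ratio of $f$ and the standard Gaussian density. This gives (A3). When $f$ is the density of $N(0,\Sigma)$, we speak of the \emph{Gaussian count model}.
\end{example}

\subsection{Completely positive semidefinite matrices}

The cone $\CS$ \cite{lp} consists of the $r\times r$ matrices $(\tr A_aA_b)_{a,b}$, where $A_1,\dots,A_r$ are real positive semidefinite matrices of any common size. Its dual $\CS^*$ consists of the symmetric $\Omega$ with $\sum_{a,b}\Omega_{ab}\tr A_aA_b\ge0$ for all such tuples. We define $\cR_\ell$ as the closure of the set of matrices
\begin{equation}\label{eq:R}
R_{ab}=\frac{c\,\tr A_aA_b}{\sqrt{\ell_a\ell_b}},\qquad\text{where } c>0,\quad A_a\succeq O,\quad \sum_aA_a\preceq I,\quad c\tr A_a\le\ell_a .
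\end{equation}
For $\Sigma\succeq O$ and $O\preceq R\prec I$, let
\begin{align}
J_\Sigma(R)&=\tr R+\tfrac12\log\det(I-R)-\tfrac12\tr\bigl[\Sigma R(I-R)^{-1}\bigr]\label{eq:J1}\\
&=\tfrac12\tr\bigl[(I-\Sigma)R(I-R)^{-1}\bigr]-\tr\chi(R),\label{eq:J2}
\end{align}
where
\[
\chi(\theta)=\frac{\theta}{2(1-\theta)}-\frac12\log(1-\theta)-\theta=\sum_{j\ge2}\frac{j+1}{2j}\,\theta^j .
\]
If $I-R$ is singular, we put $J_\Sigma(R)=-\infty$. By \eqref{eq:J1}, $J$ is upper semicontinuous in $(\Sigma,R)$, and it is strictly concave in $R$ where finite.

\begin{lemma}\label{lem:R}
The set $\cR_\ell$ is convex and contained in $\{O\preceq R\preceq I\}$. The function $J_\Sigma$ has a unique maximizer $R^*$ on it, and $R^*\prec I$.
\end{lemma}
\begin{proof}
A matrix \eqref{eq:R} is positive semidefinite and entrywise nonnegative, and $\sum_bR_{ab}\sqrt{\ell_b}\le\sqrt{\ell_a}$. Its spectral radius is therefore at most one.

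For convexity it suffices to combine two tuples $(c,A)$ and $(c',A')$ with rational $c,c'$ and a rational weight $t$. Choose $c''$ so that $tc/c''$ and $(1-t)c'/c''$ are integers, and take the direct sum of that many copies of $A$ and $A'$. The last assertions follow from compactness, strict concavity and $J_\Sigma(O)=0$.
\end{proof}

\section{Reduction of DPP Approximation to a Concave Matrix Problem}\label{sec:reduction}

For a matched kernel, define
\[
R(K)_{ab}=\frac1{\sqrt{\lambda_a\lambda_b}}\sum_{x\in B_a,\,y\in B_b}K_{xy}^2 ,
\]
so that $\Cov_{p_K}(\xi)=I-R(K)$. The main result reduces the optimization over kernels to an optimization over this $r\times r$ matrix.

\begin{theorem}\label{thm:main}
Let $p^*$ be block-exchangeable targets satisfying \textup{(A1)--(A3)}.
\begin{enumerate}
\item $\Delta(p^*)\to\Delta_\infty:=\max_{R\in\cR_\ell}J_\Sigma(R)$.
\item Matched kernels with $\Delta(p^*;K)=\Delta(p^*)-o(1)$ satisfy $\Cov_{p_K}(\xi)\to I-R^*$.
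\item For every $\delta>0$ there are matched kernels, each the sum of a diagonal matrix and a matrix of rank $O(k)$, with $\liminf\Delta(p^*;K)\ge\Delta_\infty-\delta$.
\end{enumerate}
\end{theorem}

The objective can be written as
\[
J_\Sigma(R)=\E\log\frac{dN(0,I-R)}{d\gamma}(\zeta)-\sum_{j\ge2}\frac{\tr R^j}{j}.
\]
The first term rewards a good fit to the counts. The second is the price of the irregular interactions among individual items that a DPP must introduce in order to have count covariance $I-R$.

The proof passes through a smaller class of kernels. For $\tau\in(0,1)$, we call $K$ \emph{$\tau$-regular} if there are vectors $v_x$ in a Euclidean space such that
\begin{equation}\label{eq:regular}
K_{xy}=\sqrt{\mu_x\mu_y}\,\bigl(v_x^\top v_y+\varepsilon_x1\{x=y\}\bigr),\qquad
\varepsilon_x=1-|v_x|^2\ge1-\tau,\qquad \sum_x\mu_xv_xv_x^\top\preceq\tau I .
\end{equation}
Any such matrix is a matched kernel once $\bar\mu\le1-\tau$. The next two propositions are proved in Appendix~\ref{app}. Neither uses (A3).

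\begin{proposition}\label{prop:upper}
Assume \textup{(A1)} and \textup{(A2)}, and fix $\tau<1$. If the kernels $K$ are $\tau$-regular and $R(K)\to R$, then $\limsup\Delta(p^*;K)\le J_\Sigma(R)$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Assume \textup{(A1)} and \textup{(A2)}. Let $R$ be given by \eqref{eq:R} with $\sum_aA_a\prec I$ and $c\tr A_a<\ell_a$ for all $a$. Then, for some $\tau<1$, there are $\tau$-regular kernels with vectors $v_x$ of dimension $O(k)$ such that $\liminf\Delta(p^*;K)\ge J_\Sigma(R)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider arbitrary matched kernels, along a subsequence on which $R(K)\to R$. We claim that
\begin{equation}\label{eq:claim}
R\in\cR_\ell\qquad\text{and}\qquad\limsup\Delta(p^*;K)\le J_\Sigma(R).
\end{equation}
For the first assertion, take $A_a=K^{1/2}I_{B_a}K^{1/2}$ and $c=\min_a\ell_a/\lambda_a$. Then $\sum_aA_a=K$ and $\tr A_a=\lambda_a$, and the matrix \eqref{eq:R} equals $R(K)+o(1)$.

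For the second, fix $\tau<1$ and apply the following channel. Independently for each item $x$, keep its indicator with probability $\tau$, and otherwise resample it from $\mathrm{Bernoulli}(\mu_x)$. The channel fixes $\nu$. Expanding inclusion probabilities shows that it maps $p_K$ to the DPP with kernel
\[
K^\tau=\tau K+(1-\tau)\Diag(\mu).
\]
This kernel is $\tau$-regular, with $v_x$ equal to $\sqrt{\tau/\mu_x}$ times the $x$th column of $K^{1/2}$. Moreover, $R(K^\tau)\to\tau^2R$.

Let $p^\tau$ be the image of $p^*$. It is block-exchangeable and has the same marginals. Given $n$, the new counts are independent. The $a$th is a sum of independent Bernoulli variables, with mean $\tau n_a+(1-\tau)\lambda_a$ and variance $(1-\tau)(\tau n_a+\lambda_a)+O(\bar\mu(n_a+k))$. Hence $p^\tau$ satisfies (A2) with
\[
\zeta_\tau=\tau\zeta+\sqrt{1-\tau^2}\,\zeta',\qquad \Sigma_\tau=\tau^2\Sigma+(1-\tau^2)I,
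\]
where $\zeta'\sim\gamma$ is independent of $\zeta$.

Data processing gives $\KL(p^*\|p_K)\ge\KL(p^\tau\|p_{K^\tau})$, that is,
\[
\Delta(p^*;K)\le\Delta(p^\tau;K^\tau)+\KL(p^*\|\nu)-\KL(p^\tau\|\nu).
\]
Under $\nu$ the law of $\xi$ tends to $\gamma$. Data processing and lower semicontinuity of the divergence therefore give $\liminf\KL(p^\tau\|\nu)\ge\KL(\zeta_\tau\|\gamma)$. By Proposition~\ref{prop:upper} and (A3),
\[
\limsup\Delta(p^*;K)\le J_{\Sigma_\tau}(\tau^2R)+\KL(\zeta\|\gamma)-\KL(\zeta_\tau\|\gamma).
\]
Letting $\tau\uparrow1$, and using the semicontinuity of $J$ and of the divergence, proves \eqref{eq:claim}.

The matrices $R(K)$ are bounded, so \eqref{eq:claim} and the reduction to matched kernels give $\limsup\Delta(p^*)\le\Delta_\infty$. The matrices covered by Proposition~\ref{prop:lower} are dense in $\cR_\ell$, and $J_\Sigma$ is continuous at $R^*$. This proves the first and third statements. For kernels as in the second statement, \eqref{eq:claim} shows that every limit point of $R(K)$ maximizes $J_\Sigma$, and so equals $R^*$.
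\end{proof}

\section{When the Independent Approximation Is Asymptotically Optimal}\label{sec:independent}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:criterion}
For block-exchangeable targets satisfying \textup{(A1)--(A3)}, $\Delta(p^*)\to0$ if and only if $\Sigma-I\in\CS^*$.
\end{theorem}
\begin{proof}
Suppose that $\Sigma-I\in\CS^*$. The closure of $\CS$ contains $I$ and $\cR_\ell$. It is preserved by $X\mapsto BXB^\top$ whenever $B$ is entrywise nonnegative, because nonnegative combinations of positive semidefinite matrices are positive semidefinite. For $R\in\cR_\ell$, it therefore contains $R^{2j}=R^jIR^j$ and $R^{2j+1}=R^jRR^j$. If $R\prec I$, it contains $R(I-R)^{-1}=\sum_{j\ge1}R^j$ as well, and \eqref{eq:J2} gives $J_\Sigma(R)\le0$.

Conversely, suppose that $\sum_{a,b}(\Sigma-I)_{ab}\tr A_aA_b=-\delta<0$. For small $t>0$, the matrices $t\sqrt{\ell_a}A_a$ and $c=1$ are admissible in \eqref{eq:R}. They give $J_\Sigma(R)=\delta t^2/2+O(t^4)>0$.
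\end{proof}

The cone $\CS^*$ contains every sum of a positive semidefinite matrix and an entrywise nonnegative symmetric matrix. For $r\le4$ it contains nothing else, since $\CS$ is then the doubly nonnegative cone \cite{lp}. Two consequences contrast with the finite theory in \cite{ah}.

First, pairwise positive correlation makes $\Sigma-I$ entrywise nonnegative. It therefore implies asymptotic global optimality of $\nu$, although it does not imply global optimality for $N=3$. Second, negative correlation can be asymptotically useless. If $r=2$, $\Sigma_{11}=\Sigma_{22}=2$ and $\Sigma_{12}=-1$, then all pairs from different blocks are negatively correlated for large $k$, and yet $\Delta(p^*)\to0$.

\subsection{Undecidability of the limiting improvement}

Theorems~\ref{thm:main} and~\ref{thm:criterion} refer to matrices $A_a$ of unbounded size. The next result shows that no computable description can replace them.

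\begin{theorem}\label{thm:undecidable}
No algorithm, given $r$ and a rational matrix $\frac12I\preceq\Sigma\preceq\frac32I$, distinguishes $\Delta_\infty=0$ from $\Delta_\infty\ge1$ for the Gaussian count model with $\ell=(1,\dots,1)$.
\end{theorem}

A two-player game consists of finite question and answer sets, a rational distribution $\pi$ on pairs of questions, and a set of losing pairs of answers for each pair of questions.

\begin{externaltheorem}[$\mathrm{MIP}^*=\mathrm{RE}$; {\cite[Sections 1.2 and 12]{mip}}]
There is a computable map from Turing machines to games with the following properties. If the machine halts, a finite-dimensional synchronous quantum strategy wins with probability one. If it does not halt, every finite-dimensional quantum strategy loses with probability at least $1/2$.
\end{externaltheorem}

The passage from strategies to Gram matrices below is the conic formulation of \cite{sv}. A related undecidability theorem for trace-positive polynomials appears in \cite{msz}.

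\begin{proof}[Proof of Theorem~\ref{thm:undecidable}]
Take the game of a given machine. Regard the two players' question sets as disjoint, and let $q$ be the total number of questions. Use one block for each question--answer pair $(x,\alpha)$. For real positive semidefinite matrices $A_{x\alpha}$, set
\[
\loss(A)=\sum_{x,y}\pi(x,y)\sum_{(\alpha,\alpha')\text{ losing}}\tr A_{x\alpha}A_{y\alpha'},\qquad S_x=\sum_\alpha A_{x\alpha},\qquad S=\frac1q\sum_xS_x .
\]
Let $\Omega$ be the rational symmetric matrix obtained by expanding
\begin{equation}\label{eq:form}
\sum_{a,b}\Omega_{ab}\tr A_aA_b=\loss(A)+100q^2\sum_x\|S_x-S\|_F^2-\tfrac14\|S\|_F^2 .
\end{equation}
Put $\eta=1/(2\sum_{a,b}|\Omega_{ab}|)$ and $\Sigma_0=I+\eta\Omega$. Let $r_0$ be the number of blocks, and put $t=\eta/(32q^2r_0)$.

Suppose that the machine does not halt. We show that \eqref{eq:form} is nonnegative. We may assume that $\|S\|_F=1$. We may also assume that $\|S_x-S\|_F\le1/(20q)$ for every $x$, since otherwise the middle term exceeds $1/4$. The matrix $W=S+\sum_x|S_x-S|$ then satisfies $W\succeq S_x$ and $\|W\|_F\le1.05$.

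For each $x$, add $W-S_x$ to one of the matrices $A_{x\alpha}$. The resulting family $A'$ has $\sum_\alpha A'_{x\alpha}=W$. On the range of $W$, the measurements $W^{-1/2}A'_{x\alpha}W^{-1/2}$ and the state $\mathrm{vec}(W)/\|W\|_F$ form a quantum strategy with losing probability $\loss(A')/\tr W^2$. Hence $\loss(A')\ge\frac12\tr W^2$. Passing from $A$ to $A'$ cannot decrease any $\tr A_{x\alpha}A_{y\alpha'}$, and for fixed $x,y$ the increases sum to $\tr W^2-\tr S_xS_y$. Therefore
\[
\loss(A)\ge\min_{x,y}\tr S_xS_y-\tfrac12\tr W^2\ge0.89-0.56>\tfrac14 .
\]
Thus $\Sigma_0-I\in\CS^*$.

Suppose instead that the machine halts. A finite-dimensional synchronous correlation is a convex combination of correlations $d^{-1}\tr E_{x\alpha}E_{y\alpha'}$, where the $E_{x\alpha}$ form projective measurements in dimension $d$ \cite{pssw}. One of these has zero loss. After regarding $\mathbb C^d$ as $\mathbb R^{2d}$, we may take the projections to be real.

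Then $A=E/q$ and $c=1/d$ give a matrix $R\in\cR_\ell$ with $\tr\Omega R=-1/(4q^2)$. Since $|\eta\tr\Omega R|\le1/2$, we have $t\le1/2$. Using \eqref{eq:J2}, $\|\eta\Omega\|_\op\le1/2$, and $\chi(\theta)\le\frac32\theta^2$ for $\theta\le1/2$, we obtain
\[
J_{\Sigma_0}(tR)\ge\frac{t\eta}{8q^2}-2r_0t^2=2r_0t^2 .
\]

Finally, let $\Sigma$ be the direct sum of $\lceil1/(2r_0t^2)\rceil$ copies of $\Sigma_0$. If the machine does not halt, then $\Sigma-I\in\CS^*$ and $\Delta_\infty=0$. If it halts, placing copies of $A$ on orthogonal subspaces shows that $tR\oplus\dots\oplus tR$ is admissible, and $\Delta_\infty\ge1$.
\end{proof}

\section{Repulsive Dependence: The Size of the Improvement}\label{sec:repulsive}

For $0<\sigma<1$, define
\[
t(\sigma)=\frac{1+\sqrt{1+8\sigma}}4,\qquad \Phi(\sigma)=\bigl(1-t(\sigma)\bigr)\bigl(\tfrac32-t(\sigma)\bigr)+\tfrac12\log t(\sigma).
\]
For $\sigma\ge1$, set $t(\sigma)=1$ and $\Phi(\sigma)=0$.

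\begin{theorem}\label{thm:third}
For block-exchangeable targets satisfying \textup{(A1)--(A3)}, let $\sigma_1,\dots,\sigma_r$ be the eigenvalues of $\Sigma$. Then
\[
\lim\Delta(p^*)\le\sum_{j=1}^r\Phi(\sigma_j)\le\frac13\lim\KL(p^*\|\nu).
\]
For $r=1$ the first inequality is an equality, and asymptotically optimal matched DPPs have $\mathrm{Var}|Y|/\E|Y|\to t(\sigma_1)$. The constant $1/3$ cannot be lowered.
\end{theorem}
\begin{proof}
Relax the constraint to $O\preceq R\preceq I$ and work in an eigenbasis of $\Sigma$. The function $J_\Sigma$ is concave and invariant under conjugation by diagonal sign matrices, so a diagonal $R$ is optimal. With $t=1-R_{jj}$ and $\sigma=\sigma_j$, the $j$th term is
\[
1-t+\tfrac12\log t-\tfrac\sigma2\,(1/t-1).
\]
Its derivative vanishes when $\sigma=t(2t-1)$. On $(0,1]$ it is therefore maximized at $t(\sigma)$, with value $\Phi(\sigma)$. For $r=1$ the relaxation is exact, because the scalar $A_1=\theta$ and $c=\ell_1/\theta$ give $R=\theta$.

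Gaussian laws maximize entropy for a given covariance. Hence $\KL(\zeta\|\gamma)\ge\sum_j\Psi(\sigma_j)$, where $\Psi(\sigma)=\frac12(\sigma-1-\log\sigma)$. In particular, every $\sigma_j$ is positive. We have $\Phi(1)=\Psi(1)=0$. For $\sigma<1$ and $t=t(\sigma)$,
\[
\Phi'(\sigma)=-\frac{1-t}{2t},\qquad \frac{\Phi'(\sigma)}{\Psi'(\sigma)}=\frac{2t-1}{2t+1}\le\frac13 .
\]
Integration gives $\Phi\le\Psi/3$. The ratio $\Phi/\Psi$ tends to $1/3$ as $\sigma\uparrow1$, so the Gaussian count model with $r=1$ shows that the constant is sharp.
\end{proof}

\begin{remark}
The matching bound of \cite{ah} tends to zero in this regime. Block exchangeability and (A2) give covariances of order at most $\mu_x\mu_y/k$ between distinct items. Their mutual information is therefore $O(\mu_x\mu_y/k^2)$, and any matching collects $O(\bar\mu/k)$.
\end{remark}

\section{Illustration for a Single Block}\label{sec:example}

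Consider the Gaussian count model with $r=1$. The target is exchangeable, and its size has limiting variance-to-mean ratio $\sigma$. Theorem~\ref{thm:third} gives the following limits.
\begin{center}
\begin{tabular}{c|cccc}
$\sigma$ & ratio of the optimal DPP & $\KL(p^*\|\nu)$ & $\Delta(p^*)$ & fraction recovered\\\hline
$0.72$ & $0.90$ & $0.0243$ & $0.0073$ & $0.30$\\
$0.375$ & $0.75$ & $0.1779$ & $0.0437$ & $0.25$\\
$0.12$ & $0.60$ & $0.6201$ & $0.1046$ & $0.17$\\
$0.0102$ & $0.51$ & $1.7978$ & $0.1484$ & $0.08$
\end{tabular}
\end{center}
As $\sigma\downarrow0$, the total correlation diverges, while the improvement tends to $(1-\log2)/2\approx0.153$. A DPP can have an arbitrarily small size variance, but the optimal one always keeps more than half the variance of independent sampling.

\section{Conclusion}

For sparse block-exchangeable targets satisfying (A1)--(A3), we determined the limiting improvement of the best DPP over independence, its count covariance, and kernels that approach it. The improvement is at most one third of the total correlation. Whether it vanishes is governed by the completely positive semidefinite cone, and is undecidable.

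Three restrictions remain. Assumption (A3) is used to pass from regular to arbitrary kernels, so our upper bound does not cover exactly fixed counts. The condition $k^2=o(|B_a|)$ makes repeated draws negligible, and the formula is not asserted for denser targets. Finally, the fourth-moment estimate is specific to real symmetric kernels, and we have not treated Hermitian or nonsymmetric ones.

\appendix
\section{Technical Proofs}\label{app}

Throughout, (A1) and (A2) hold and the kernels are $\tau$-regular for a fixed $\tau$. Constants $C$ do not depend on $k$, and $o_P(1)$ denotes convergence to zero in probability.

We write $\int f\,dx=\sum_x\mu_xf_x$, so the total mass is of order $k$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(\mu)$, on which an array $G$ acts by $(Gf)_x=\int G_{xy}f_y\,dy$. A sequence of functions is \emph{flat} if $\|f\|_\infty=O(k^{-1/2})$. The functions $e_a=1_{B_a}/\sqrt{\lambda_a}$ are flat and orthonormal.

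Let $T_{xy}=(v_x^\top v_y)^2$. This operator is positive semidefinite, its row integrals are at most $\tau^2$, and $\ip{e_a}{Te_b}=R(K)_{ab}+O(\bar\mu)$. For $0\le s\le1$, the operator
\[
H_s=T(I-sT)^{-1}
\]
is bounded on $L^2$ and on $L^\infty$, so it preserves flatness.

\subsection{Adding points in continuous time}

Put $V_f=\int f_xv_xv_x^\top dx$ and $V=V_1$. For $s\in[0,1]$ and a finite multiset $Y$ of items, define
\[
M=\Bigl(I-sV+\sum_{z\in Y}\frac{v_zv_z^\top}{\varepsilon_z}\Bigr)^{-1},\qquad F=s\tr V+\sum_{z\in Y}\log\varepsilon_z-\log\det M,
\]
and
\[
\kappa_{xy}=v_x^\top Mv_y,\quad \rho_x=\varepsilon_x+\kappa_{xx},\quad \psi_x=1-\frac1{\rho_x},\quad G_{xy}=\kappa_{xy}^2,\quad g_{xy}=\frac{G_{xy}}{\rho_x\rho_y}.
\]
Thus $g_{xy}=(u_x^\top u_y)^2$ with $u_x=M^{1/2}v_x/\sqrt{\rho_x}$. Since $O\prec M\preceq(1-\tau)^{-1}I$, the following bounds hold for every $(s,Y)$:
\begin{equation}\label{eq:basic}
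C^{-1}\le\rho_x\le C,\quad |\kappa_{xy}|\le C,\quad |u_x|^2\le1-C^{-1},\quad \int G_{xy}\,dy\le C,\quad \int u_xu_x^\top dx\preceq CI .
\end{equation}
In particular, $G$ is positive semidefinite and bounded on $L^2$ and on $L^\infty$.

We also use $\beta^f_{xy}=\int\kappa_{xz}f_z\kappa_{zy}\,dz=v_x^\top MV_fMv_y$. We have $\|V_f\|_\op\le\|f\|_\infty$ and $\|M^{1/2}V_fM^{1/2}\|_F^2=\ip f{Gf}$. These give
\begin{equation}\label{eq:beta}
|\beta^f_{xy}|\le C\|f\|_\infty,\qquad \int(\beta^f_{xy})^2dy\le C\|f\|_\infty^2,\qquad \iint(\beta^f)^2\le C\|f\|^2 .
\end{equation}

Let $D_z$ be the change caused by adding one copy of $z$ to $Y$. The Sherman--Morrison formula and $\partial_sM=MVM$ give
\begin{equation}\label{eq:updates}
D_z\kappa_{xy}=-\frac{\kappa_{xz}\kappa_{zy}}{\rho_z},\qquad \partial_s\kappa_{xy}=\int\kappa_{xz}\kappa_{zy}\,dz,\qquad D_zF=\log\rho_z,\qquad \partial_sF=\int(1-\rho).
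\end{equation}
In particular, $D_z\rho_x=-\rho_xg_{xz}$.

Now start from $Y_0=\emptyset$ and add copies of each item $z$ at Poisson rate $\mu_z$. The process $(s,Y_s)$ has generator $\cL=\partial_s+\int D_z\,dz$, and $\E_s$ denotes expectation at time $s$. All functions below grow at most polynomially in $|Y|$, so $\frac d{ds}\E_sX=\E_s\cL X$. At time zero, $F=0$, $\rho=1$ and $G=T$. Set
\[
\Gamma=-\E_1F,\qquad U=\int(\rho-1-\log\rho),\qquad Q=\iint\kappa^4 .
\]
By \eqref{eq:basic}, $U$ is comparable to $\|\psi\|^2$ and to $\|\rho-1\|^2$, and $Q\le Ck$.

\begin{lemma}\label{lem:identity}
We have
\begin{equation}\label{eq:identity}
\Gamma=\int_0^1(1-s)\,\E_s\cL U\,ds,\qquad \cL U=\ip\psi{G\psi}+\iint\bigl(-g-\log(1-g)\bigr)\ge0 .
\end{equation}
Moreover, $\E_s(U+Q)\le C\Gamma$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
By \eqref{eq:updates}, $\cL F=-U$, so $\Gamma=\int_0^1\E_sU\,ds$. Also,
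\[
\cL U=\iint\bigl[(\rho_x-1)\rho_zg_{xz}-\rho_xg_{xz}-\log(1-g_{xz})\bigr]dx\,dz .
\]
Since $(\rho_x-1)\rho_z-\rho_x=(\rho_x-1)(\rho_z-1)-1$ and $U$ starts at zero, this proves \eqref{eq:identity}. It follows that $\int_0^{1/2}\E_s(U+Q)\,ds\le C\Gamma$ and that $\cL U\le C(U+Q)$.

Next, $\cL\kappa=\beta^\psi$. Expanding the fourth power gives
\[
|\cL Q|\le4\iint|\kappa^3\beta^\psi|+C\iiint\bigl(G_{xy}G_{xz}G_{zy}+G_{xz}^2G_{zy}^2\bigr)\le CQ^{1/2}\|\psi\|+CQ .
\]
Here we used \eqref{eq:basic}, \eqref{eq:beta} and $\tr G^3\le\|G\|_\op Q$. Thus $|\cL(U+Q)|\le C(U+Q)$. By Gronwall's inequality, the values of $\E_s(U+Q)$ at any two times are comparable, and the last assertion follows.
\end{proof}

\subsection{Linearization}

Let $\Xi(f)=\sum_{z\in Y}f_z-s\int f$. Then $\E_s[\Xi(f)\Xi(h)]=s\ip fh$, and $\Xi(f)$ has a bounded fourth moment when $f$ is flat.

\begin{lemma}\label{lem:linear}
Suppose that $\Gamma=O(1)$, and let $f$ be flat. At each fixed time $s$,
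\[
\E_s\|(G-H_s)f\|^2\to0,\qquad \ip f\psi=-\Xi(H_sf)+o_P(1).
\]
\end{lemma}
\begin{proof}
Let $h=H_sf$ and $f_t=f+(s-t)h$ for $0\le t\le s$. These functions are flat, and $Tf_0=h$. Hence $w=Gf_t-h$ starts at zero and equals $(G-H_s)f$ at time $s$. With $\beta=\beta^{f_t}$, \eqref{eq:updates} gives
\begin{align*}
D_zw_x&=-2\kappa_{xz}\beta_{xz}/\rho_z+G_{xz}(Gf_t)_z/\rho_z^2,\\
\cL w_x&=(Gw)_x+2\int\kappa_{xz}\beta_{xz}\psi_z\,dz+\int G_{xz}(\rho_z^{-2}-1)(Gf_t)_z\,dz .
\end{align*}
By \eqref{eq:beta} and Cauchy--Schwarz, the symmetric array $|\kappa_{xz}\beta_{xz}|$ has row integrals $O(k^{-1/2})$. The function $Gf_t$ is flat, uniformly in $Y$. Therefore $\|\cL w-Gw\|\le Ck^{-1/2}\|\psi\|$.

Furthermore, \eqref{eq:beta} gives $\iint\beta^4\le C/k$, so
\[
\int\|D_zw\|^2dz\le C\iint\kappa^2\beta^2+CQ/k\le C(Q/k)^{1/2}.
\]
Consequently,
\[
\cL\|w\|^2=2\ip w{\cL w}+\int\|D_zw\|^2dz\le C\|w\|^2+CU/k+C(Q/k)^{1/2}.
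\]
Lemma~\ref{lem:identity} and Gronwall's inequality give $\sup_{t\le s}\E_t\|w\|^2=O(k^{-1/2})$.

For the second assertion, let $Z=\ip{f_t}{\rho-1}+\Xi(h)$, which starts at zero. Since $\cL\rho=G\psi$,
\[
\cL Z=\ip w\psi-\ip h{\rho-1-\psi},\qquad D_zZ=-w_z/\rho_z+h_z\psi_z .
\]
The nonnegative function $\rho-1-\psi=(\rho-1)^2/\rho$ has integral at most $CU$. Hence $\E_t|\cL Z|$ and $\E_t\int(D_zZ)^2dz$ tend to zero, uniformly in $t\le s$. Both the drift and the martingale part of $Z$ are therefore $o_P(1)$. Finally, replacing $\rho-1$ by $\psi$ changes $Z$ by $O(k^{-1/2}U)$.
\end{proof}

\subsection{Dependence on the target}

\begin{lemma}\label{lem:target}
We have $\Delta(p^*;K)=-\Gamma+O(1)$. If $\Gamma=O(1)$, then
\[
\Delta(p^*;K)=-\Gamma+\frac12\sum_{a,b\le r}(I-\Sigma)_{ab}\ip{e_a}{H_1e_b}+o(1).
\]
\end{lemma}
\begin{proof}
All quantities are taken at $s=1$. For a set $Y$, \eqref{eq:pmf} and the matrix determinant lemma give
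\[
\frac{p_K(Y)}{\nu(Y)}=\prod_{x\in Y}\varepsilon_x\prod_{x\notin Y}\frac{1-\varepsilon_x\mu_x}{1-\mu_x}\,
\det\Bigl(I+\sum_{x\in Y}\frac{v_xv_x^\top}{\varepsilon_x}-\sum_{x\notin Y}\frac{\mu_xv_xv_x^\top}{1-\varepsilon_x\mu_x}\Bigr).
\]
The logarithm of the second product is $\tr V+O(\bar\mu(|Y|+k))$. The last matrix differs from $M^{-1}$ by $O(\bar\mu(|Y|+k))$ in trace norm, and both matrices are at least $C^{-1}I$. Hence $\Delta(p^*;K)=\E_{p^*}F+o(1)$.

Let $\phi(n)$ be the mean of $F$ when $Y$ consists of $n_a$ independent uniform draws from each $B_a$. Replacing repeated draws by uniformly chosen unused items produces the law of $p^*$ given $n$. The expected number of replacements is at most $\sum_an_a^2/|B_a|$, and $|D_zF|\le C$. By (A1) and (A2), $\Delta(p^*;K)=\E_{p^*}\phi(n)+o(1)$. On the other hand, $-\Gamma$ is the mean of $\phi$ under independent $\mathrm{Poisson}(\lambda_a)$ counts.

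We next bound the forward differences $\nabla_a$ of $\phi$. Each is the mean of $D_x$ over a uniform $x\in B_a$. Since $D_xD_yF=\log(1-g_{xy})$, \eqref{eq:basic} shows that second differences are $O(1/k)$.

Put $\omega=(u_x^\top u_y)(u_y^\top u_z)(u_z^\top u_x)$. A $3\times3$ determinant gives
\[
D_xD_yD_zF=\log\frac{1-g_{xy}-g_{yz}-g_{zx}+2\omega}{(1-g_{xy})(1-g_{yz})(1-g_{zx})}
=2\omega+O(g_{xy}g_{yz}+g_{yz}g_{zx}+g_{zx}g_{xy}).
\]
For the expansion, note that the left-hand side is bounded, that $\omega^2=g_{xy}g_{yz}g_{zx}$, and that $|\omega|$ is at most the average of any two of the three values of $g$. The integral of the error term is $O(k)$. The integral of $\omega$ over a product of three blocks is the trace of a product of three matrices of the form $\int_{B_a}u_xu_x^\top dx$, which is also $O(k)$. Thus third differences of $\phi$ are $O(k^{-2})$, uniformly in $n$.

Let $n^0_a=\lfloor\lambda_a\rfloor$ and $h_{ab}=-\sqrt{\lambda_a\lambda_b}\,\nabla_a\nabla_b\phi(n^0)=O(1)$. Summing differences along lattice paths from $n^0$ yields
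\[
\phi(n)=(\text{affine function of }n)-\tfrac12\sum_{a,b}h_{ab}\xi_a\xi_b+O\bigl(\min\{1+|\xi|^2,\ k^{-1/2}(1+|\xi|^3)\}\bigr).
\]
The target counts and the Poisson counts have equal means, and $|\xi|^2$ is uniformly integrable under both. Therefore
\[
\Delta(p^*;K)=-\Gamma+\tfrac12\sum_{a,b}(I-\Sigma)_{ab}h_{ab}+o(1),
\]
which proves the first assertion.

The bound on third differences lets us replace $n^0$ by Poisson counts:
\[
h_{ab}=-\E_1\iint e_a(x)e_b(y)\log(1-g_{xy})+O(k^{-1/2}).
\]
Since $|\log(1-g_{xy})+G_{xy}|\le C\kappa_{xy}^4+CG_{xy}(|\psi_x|+|\psi_y|)$, the double integral differs from $-\ip{e_a}{Ge_b}$ by $O(Q/k+k^{-1/2}\|\psi\|)$. Lemmas~\ref{lem:identity} and~\ref{lem:linear} complete the proof.
\end{proof}

Both propositions use the identity
\begin{equation}\label{eq:chi}
\int_0^1(1-s)\bigl(\tfrac32h^2+sh^3\bigr)ds=\chi(\theta),\qquad h=\frac\theta{1-s\theta}.
\end{equation}
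It follows by integration by parts, since $\partial_sh=h^2$ and $\frac32h^2+sh^3=\partial_s(h+\frac12sh^2)$.

\subsection{Proof of Proposition~\ref{prop:upper}}

We may pass to a subsequence on which $\Delta(p^*;K)$ converges to its upper limit, and assume that this limit is not $-\infty$. Then $\Gamma=O(1)$ by Lemma~\ref{lem:target}.

\emph{Enlarging the space of block functions.}
The kernel may couple the blocks to finer structure. To account for this, apply the Gram--Schmidt procedure to $e_1,\dots,e_r$ followed by the flat functions $f_a=(I-T)^{-1}e_a$. Along a subsequence, the norm of each residual either tends to zero or stays bounded below. Discard the residual in the first case and normalize it in the second.

We obtain flat orthonormal functions $e_1,\dots,e_m$, with $r\le m\le2r$, whose projection $P$ satisfies $\|Pf_a-f_a\|\to0$. Along a further subsequence, the matrix $(\ip{e_i}{Te_j})$ converges to some $\hat R\prec I$ with upper left block $R$. Since $P(I-T)Pf_a=e_a+o(1)$,
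\begin{equation}\label{eq:compress}
\ip{e_a}{H_1e_b}\to\bigl[\hat R(I-\hat R)^{-1}\bigr]_{ab}\qquad(a,b\le r).
\end{equation}
Fix $s\in(0,1]$ and let $\hat H=(\ip{e_i}{H_se_j})_{i,j\le m}$. We bound the two terms of $\cL U$ from below.

\emph{The fourth-moment term.}
Let $W_j=\int e_j(x)u_xu_x^\top dx$, so that $\tr W_iW_j=\ip{e_i}{ge_j}$. Consider the tensors $\Theta=\int u_x^{\otimes4}dx$ and
\[
S_{i_1i_2i_3i_4}=\sum_j\bigl[(W_j)_{i_1i_2}(W_j)_{i_3i_4}+(W_j)_{i_1i_3}(W_j)_{i_2i_4}+(W_j)_{i_1i_4}(W_j)_{i_2i_3}\bigr].
\]
In the Euclidean tensor norm, $|\Theta|^2=\iint g^2$, and
\[
\Theta\cdot S=3\sum_j\|ge_j\|^2\ge3\sum_{i,j}\ip{e_i}{ge_j}^2,\qquad
|S|^2=3\sum_{i,j}\ip{e_i}{ge_j}^2+6\sum_{i,j}\tr(W_iW_jW_iW_j).
\]
The last sum is $O(1/k)$, because $\|W_j\|_\op=O(k^{-1/2})$ and $\|W_j\|_F=O(1)$. Also $\|e_j/\rho-e_j\|\le Ck^{-1/2}\|\psi\|$, so Lemma~\ref{lem:linear} shows that the bounded variable $\ip{e_i}{ge_j}$ equals $\hat H_{ij}+o_P(1)$. From $|\Theta|^2\ge2\Theta\cdot S-|S|^2$ we conclude that
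\begin{equation}\label{eq:welch}
\E_s\iint\bigl(-g-\log(1-g)\bigr)\ge\tfrac12\E_s\iint g^2\ge\tfrac32\tr\hat H^2-o(1).
\end{equation}

\emph{The quadratic term.}
Take $f=-\sum_{i,j}\hat H_{ij}\Xi(e_i)e_j$. Since $G$ is positive semidefinite, Lemma~\ref{lem:linear} gives
\[
\ip\psi{G\psi}\ge2\ip{Gf}\psi-\ip f{Gf}=X+o_P(1),
\]
where
\[
X=2\sum_{i,j}\hat H_{ij}\,\Xi(e_i)\,\Xi(H_s^2e_j)-\sum_{i,j}(\hat H^3)_{ij}\,\Xi(e_i)\,\Xi(e_j).
\]
The positive part of $X-\ip\psi{G\psi}$ tends to zero in probability. It is at most $|X|$, which is bounded in $L^2$, so it also tends to zero in mean. Using $PH_s^2P\succeq(PH_sP)^2$, we obtain
\begin{equation}\label{eq:quadratic}
\E_s\ip\psi{G\psi}\ge\E_sX-o(1)\ge s\tr\hat H^3-o(1).
\end{equation}

\emph{Conclusion.}
The compression of the inverse of a positive definite operator dominates the inverse of its compression. Applied to $I-sT$, this gives $\hat H\succeq\hat R(I-s\hat R)^{-1}-o(1)I$. Now \eqref{eq:identity}, \eqref{eq:welch}, \eqref{eq:quadratic}, Fatou's lemma and \eqref{eq:chi} yield $\liminf\Gamma\ge\tr\chi(\hat R)$. By Lemma~\ref{lem:target}, \eqref{eq:compress} and \eqref{eq:J2},
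\[
\limsup\Delta(p^*;K)\le J_{\Sigma\oplus I}(\hat R).
\]
The right-hand side is concave in $\hat R$ and invariant under conjugation by $I_r\oplus(-I_{m-r})$. It is therefore at most $J_\Sigma(R)+J_I(R')$, where $R'$ is the lower right block of $\hat R$. Since $J_I(R')=-\tr\chi(R')\le0$, the proposition follows.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\emph{Construction.}
Diagonalize $A_a\otimes I_{\lfloor ck\rfloor}=O_a\Lambda_aO_a^\top$, and let $d=O(k)$ be the size of these matrices. There is a multiset $\mathcal C\subset\{\pm1\}^d$ of size $O(d^2)$ on which the coordinates are uniform and four-wise independent \cite{abi}.

Split $B_a$ into $L_a=\lfloor|B_a|/|\mathcal C|\rfloor$ groups of size $|\mathcal C|$ and a remainder. By (A1), $L_a\to\infty$. In each group, label the items by the elements of $\mathcal C$, multiplied coordinatewise by a sign vector attached to that group. An item $x\in B_a$ with label $\omega_x$ receives
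\[
v_x=\lambda_a^{-1/2}O_a\Lambda_a^{1/2}\omega_x ,
\]
and the remaining items receive $v_x=0$. For labeled items, $|v_x|^2\to c\tr A_a/\ell_a$. Also $V\preceq\sum_aA_a\otimes I$. Hence the kernels are $\tau$-regular for some $\tau<1$ and all large $k$, and $\ip{e_a}{Te_b}\to R_{ab}$.

We choose the sign vectors of the groups so that
\begin{equation}\label{eq:sixth}
\iint(v_x^\top v_y)^6\to0 .
\end{equation}
This is possible for the following reason. A linear form in four-wise independent signs has fourth moment at most three times its squared variance. Pairs within a common group therefore contribute $O(\sum_a1/L_a)$. If the sign vectors are chosen independently and uniformly, Khintchine's inequality shows that the other pairs contribute $O(1/k)$ in expectation.

\emph{Deterministic estimates.}
Let $B_a'$ be the labeled part of $B_a$, and let $e_a'$ be its normalized indicator. Then $\|e_a'-e_a\|\to0$. The same fourth-moment bound gives, for every $(s,Y)$,
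\begin{equation}\label{eq:fourth}
\int\kappa_{xy}^4\,dy\le3\sum_a(Ge_a')_x^2\le C/k,\qquad Q\le3\sum_a\|Ge_a'\|^2\le C .
\end{equation}

For symmetric $X$ with $\|X\|_F=1$, the function $v_x^\top Xv_x$ has variance $O(k^{-2})$ on each $B_a'$, again by four-wise independence. If $f$ is orthogonal to all $e_a'$, it follows that $\|V_f\|_F\le Ck^{-1/2}\|f\|$, and hence $\ip f{Gf}\le C\|f\|^2/k$. With $P$ the projection onto the span of $e_1,\dots,e_r$, we obtain
\begin{equation}\label{eq:lowrank}
\|G-PGP\|_\op\to0\qquad\text{uniformly in }(s,Y).
\end{equation}
This applies to $T$ in particular. Thus $H_s$ is within $o(1)$, in operator norm, of the matrix $\hat H=R(I-sR)^{-1}$ acting on that span.

\emph{Moment estimates.}
By \eqref{eq:fourth}, $\cL U\le C(U+1)$ and $D_zU=-(G\psi)_z/\rho_z+O(1/k)$. Therefore
\[
\cL U^2=2U\cL U+\int(D_zU)^2dz\le C(U^2+1).
\]
It follows that $\sup_s\E_sU^2=O(1)$, and in particular $\Gamma=O(1)$.

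Next let $Q_6=\iint\kappa^6$. By \eqref{eq:fourth} and Cauchy--Schwarz, $\int G_{xz}G_{zy}\,dz\le C/k$ and $|\beta^\psi_{xy}|\le Ck^{-1/2}\|\psi\|$. Hence
\[
\cL Q_6\le6\iint|\kappa^5\beta^\psi|+C\iiint\bigl(\kappa_{xy}^4G_{xz}G_{zy}+G_{xz}^3G_{zy}^3\bigr)\le Ck^{-1/2}(\|\psi\|+1).
\]
Together with \eqref{eq:sixth}, this gives $\E_sQ_6\to0$.

\emph{Conclusion.}
By \eqref{eq:basic} and \eqref{eq:fourth},
\[
\iint\bigl(-g-\log(1-g)\bigr)\le\tfrac12Q+C\iint\kappa_{xy}^4|\psi_x|+CQ_6\le\tfrac32\sum_a\|Ge_a'\|^2+Ck^{-1/2}\|\psi\|+CQ_6 .
\]
By Lemma~\ref{lem:linear}, the mean of the right-hand side tends to $\frac32\tr\hat H^2$. The same lemma and \eqref{eq:lowrank} give
\[
\ip\psi{G\psi}=\sum_{a,b}(\hat H^3)_{ab}\,\Xi(e_a)\,\Xi(e_b)+o_P(1).
\]
Both the left-hand side and the sum are bounded in $L^2$, so $\E_s\ip\psi{G\psi}\to s\tr\hat H^3$.

Since $\E_s\cL U$ is uniformly bounded, \eqref{eq:identity} and \eqref{eq:chi} give $\limsup\Gamma\le\tr\chi(R)$. Lemma~\ref{lem:target} and \eqref{eq:J2} now yield $\liminf\Delta(p^*;K)\ge J_\Sigma(R)$.\qed

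\end{document}
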